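# Multiple Solutions and Non-convergence for the Optimal Bias-Robust Estimator and Huber-Type M-Estimators of Location and Scatter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hampel's self-standardized *optimal bias-robust estimator* (OBRE) involves a centering vector and a scaling matrix that are defined implicitly. Their equations are those of Huber's M-estimator of multivariate location and scatter. To our knowledge, it has been open since Maronna (1976) whether the solution is unique without symmetry, and whether the usual reweighting algorithm always converges. We answer both questions negatively in every dimension $p\ge2$ and for every tuning constant $c>\sqrt p$. The same holds for all positive continuous weights that are smooth near zero and whose location and scatter scores have finite limits $K_1>0$ and $K_2>p$. There are open sets of distributions with arbitrarily many solutions, and open sets on which the algorithm fails to converge from an open set of starting values. No choice of a solution is continuous at every distribution with a positive density. Multiple solutions and non-convergence occur, for suitable covariate distributions, in the generalized Pareto model with log-linear scale and known shape $\xi<1/2$, $\xi\ne-1$. For a fixed distribution with finite nonsingular covariance, Huber's solution is unique once $c$ is large. For scores that give no mass to hyperplanes, we also construct a unique efficient estimator with the sensitivity bound of the OBRE, computed by convex minimization.

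**Keywords:** Bounded influence, Huber's Proposal 2, multivariate location and scatter, iterative reweighting, generalized Pareto distribution.

## 1 Introduction

The OBRE of Hampel, Ronchetti, Rousseeuw, and Stahel (1986) is a standard robust alternative to maximum likelihood. Dupuis (1998) implemented its self-standardized version for the generalized Pareto distribution (GPD). When Juárez and Schucany (2004) compared it with the minimum density power divergence estimator, the OBRE algorithm failed to converge in between 10 and 307 of 500 samples, depending on the model. This was one of their reasons for recommending a different estimator. Their experience raises two basic questions. Is the OBRE well defined? Must the iteration that computes its constants converge?

The constants solve the equations of an M-estimator of location and scatter, applied to the distribution of the score. For one parameter this estimator is Huber's (1964) Proposal 2, which minimizes a convex function. In higher dimensions, Maronna (1976) proved existence when hyperplanes have small probability. He also proved uniqueness of the scatter for a fixed location, but obtained joint uniqueness only under symmetry assumptions. The gaps concerning uniqueness and computation are discussed by Huber (1981, Chapter 8) and Tyler (1988). Kent and Tyler (1991) established uniqueness and convergence for the multivariate $t$ likelihood, and Dümbgen, Nordhausen, and Schuhmacher (2016) give faster algorithms in that setting. The location score of the $t$ likelihood redescends to zero. For the monotone scores of Huber and Maronna, we know of neither a general proof nor a counterexample.

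In this article we show that uniqueness and convergence both fail for these monotone scores, subject only to smoothness of the weights near zero. Thus the familiar univariate advice is reversed. In one dimension a monotone score is chosen to guarantee a unique root. In higher dimensions, among the weights considered here, such a guarantee requires a location score that redescends.

Section 2 contains the main results, whose proofs are in the appendices. Section 3 gives a well-posed replacement for the OBRE. Section 4 presents an eight-point example and an application to the GPD with covariates. Section 5 notes what remains open.

## 2 The OBRE and M-Estimators of Location and Scatter

Let $S$ be the score of a $p$-parameter model at a fixed parameter value, with finite nonsingular information $J=\mathrm E SS^\top$. For $c>\sqrt p$ consider the estimating functions

$$\mathcal C_c=\{\psi:\ |\psi|\le c,\ \mathrm E\psi=0,\ \mathrm E\psi\psi^\top=I\}.$$

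Up to linear transformations, these are the unbiased estimating functions with self-standardized sensitivity at most $c$ (Krasker and Welsch, 1982). The asymptotic covariance associated with $\psi$ is $(D^\top D)^{-1}$, where $D=D(\psi)=\mathrm E\psi S^\top$. The OBRE uses

$$\psi=h_c\{V^{-1/2}(S-a)\},\qquad h_c(y)=y\min(1,c/|y|), \tag{1}$$

with $a$ and $V$ chosen so that $\psi\in\mathcal C_c$.

More generally, let $X$ have law $P$ on $\mathbb R^p$. Let $\Theta$ be the set of pairs $\theta=(a,V)$ with $a\in\mathbb R^p$ and $V$ positive definite, and put $r=\{(X-a)^\top V^{-1}(X-a)\}^{1/2}$. Maronna's equations are

$$\mathrm E\,u_1(r)(X-a)=0,\qquad \mathrm E\,u_2(r)(X-a)(X-a)^\top=V. \tag{2}$$

Their solutions are the fixed points of the *reweighting algorithm* $\theta_{n+1}=T_P(\theta_n)$, where

$$T_P(a,V)=\left(a+\frac{\mathrm E\,u_1(r)(X-a)}{\mathrm E\,u_1(r)},\ \ \mathrm E\,u_2(r)(X-a)(X-a)^\top\right). \tag{3}$$

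The OBRE corresponds to $X=S$ and the *Huber weights* $u_1(r)=\min(1,c/r)$, $u_2=u_1^2$. We make the following assumption.

**(W)** The functions $u_1,u_2$ are positive and continuous on $[0,\infty)$, and twice continuously differentiable on some interval $[0,r_0]$, $r_0>0$. As $r\to\infty$,
$$ru_1(r)\to K_1\in(0,\infty),\qquad r^2u_2(r)\to K_2\in(p,\infty).$$

The Huber weights satisfy (W) with $K_1=c$ and $K_2=c^2$. The condition $K_2>p$ is also part of Maronna's assumptions. The condition on $K_1$ holds whenever $ru_1(r)$ is bounded and nondecreasing.

### 2.1 Multiple Solutions and Non-convergence

A compact set $R\subset\Theta$ with nonempty interior is a *trap* for $P$ if $T_P$ maps $R$ into its interior. The algorithm never leaves a trap.

**Theorem 1.** *Let $p\ge2$ and assume (W).*

*(a) For every $N$ there are a nonempty weakly open set of laws and disjoint sets $R_1,\dots,R_N$ such that, for each of these laws, every $R_j$ is a trap containing a solution $(a_j,V_j)$ of (2). For $i\ne j$, the ratio of the extreme eigenvalues of $V_i^{-1}V_j$ exceeds $N$.*

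*(b) There is a nonempty weakly open set of laws with a common trap $R$ that contains no solution. For each of these laws and every starting value in $R$, the steps $|\theta_{n+1}-\theta_n|$ of the algorithm stay bounded away from zero.*

*Moreover, let $\varepsilon$ be any real random variable with $\mathrm E\varepsilon^2<\infty$, $\Pr(\varepsilon=0)=0$, and $\Pr(\varepsilon>0)\ne1/2$. Each of the open sets can be chosen to contain the law of $\varepsilon Z$, for some $Z$ independent of $\varepsilon$ whose law is a finite mixture of nonsingular normal distributions.*

Taking $\varepsilon=1$ gives examples with smooth positive densities. The empirical law of a sample from such a density lies in the same open set for all large $n$, almost surely. Both failures therefore occur for samples in general position, of every sufficiently large size.

The proof starts from a skewed configuration with mass at the origin and at infinity, for which (2) has a whole plane of solutions. After a small perturbation, the algorithm drifts along this plane according to a vector field. The pull of distant points on the location gives enough control of that field to create many attracting regions, or an oscillation of van der Pol type. The separation into slow and fast variables is a standard device from singular perturbation theory.

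### 2.2 Continuity

One might hope to deal with multiple solutions by always choosing a distinguished one. Every such rule is discontinuous somewhere.

**Theorem 2.** *Let $p\ge2$ and assume (W). Let $\mathcal P$ be the set of laws with an almost everywhere positive Lebesgue density. There is no map $\sigma:\mathcal P\to\Theta$, continuous in total variation, such that $\sigma(P)$ solves (2) for every $P\in\mathcal P$.*

In particular, no version of the functional is weakly continuous throughout $\mathcal P$. Weak continuity is the usual criterion for qualitative robustness.

### 2.3 The Effect of $c$

In Theorem 1 the laws depend on the weights. This dependence is necessary for laws with finite nonsingular covariance, which by affine equivariance we may standardize.

**Theorem 3.** *Let $\mathcal F$ be a family of laws with mean zero and covariance $I$, under which $|X|^2$ is uniformly integrable. There is a $c_0$ such that, for $c\ge c_0$ and $P\in\mathcal F$, equations (2) with Huber weights have exactly one solution. The algorithm started at $(0,I)$ converges to it geometrically.*

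## 3 Comparison to Other Estimators

For location and scatter, the $t$ weights of Kent and Tyler (1991) have $K_1=0$. The condition $K_1>0$ in Theorem 1 therefore cannot be dropped. For parametric models, one can bound the unstandardized or information-standardized sensitivity, which leads to a convex problem; see Rieder (1994) and, for the GPD, Ruckdeschel and Horbenko (2013). We now show that the self-standardized bound can also be kept.

Put $X=J^{-1/2}S$. The principal efficiencies $\mathrm{eff}_1,\dots,\mathrm{eff}_p$ of $\psi\in\mathcal C_c$, relative to the information bound, are the eigenvalues of $J^{-1/2}D^\top DJ^{-1/2}$. For $a\in\mathbb R^p$ and any symmetric matrix $B$, define

$$H(a,B)=\mathrm E\max_{|z|\le c}\left\{z^\top(X-a)-\tfrac12z^\top Bz\right\}+\tfrac12\operatorname{tr}B, \tag{4}$$

and let $\psi_{a,B}$ be the maximizing $z$.

**Theorem 4.** *Suppose $c>\sqrt p$ and the law of $S$ gives probability zero to every affine hyperplane.*

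*(a) The function $H$ is convex and continuously differentiable, with compact sublevel sets.*

*(b) All minimizers of $H$ give the same function $\psi^*=\psi_{a,B}$, almost surely. It belongs to $\mathcal C_c$, and $D(\psi^*)$ is nonsingular. Along any minimizing sequence, $\psi_{a,B}\to\psi^*$ in $L^2$.*

*(c) Up to orthogonal transformations, $\psi^*$ is the only member of $\mathcal C_c$ that maximizes $\sum_j\mathrm{eff}_j^{1/2}$.*

An orthogonal transformation of $\psi$ does not change the estimator, and the criterion in (c) is invariant under reparametrization. No other member of $\mathcal C_c$ has a smaller asymptotic covariance matrix. For $p=1$ the construction gives the OBRE. The Lagrangian argument follows Hampel et al. (1986) and Bickel (1984), and (4) is a matrix version of Huber's convex criterion for Proposal 2.

Write the GPD density as $\beta^{-1}(1-\xi x/\beta)^{1/\xi-1}$. For $\xi<1/2$ its score lies on a curve that meets each line at most twice, so Theorem 4 applies for every $c>\sqrt2$. Theorem 3 applies to the standardized scores when $\xi$ ranges over a compact subset of $(-\infty,1/2)$, since a moment of order greater than two is then bounded.

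## 4 Examples

**Eight points.** Take Huber weights with $c^2=32/11$ and the planar sample

$$(0,1),\ (0,1),\ (0,-1),\ (0,-1),\ (10,0),\ (10,0),\ (-1,10),\ (-1,-10).$$

We look for solutions $a=(\tau\sigma_1,0)$, $V=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$ at which exactly the last four points are clipped. The values of (1) then have the forms $(-\tau,\pm1/\sigma_2)$, $(c,0)$, and $c(-s,\pm\sqrt{1-s^2})$, where

$$\frac1{\sigma_1}+\tau=\frac{10\,s}{\sigma_2\sqrt{1-s^2}}.$$

Equations (2) become

$$4\tau=2c(1-s),\qquad 4\tau^2+2c^2(1+s^2)=8,\qquad 4\sigma_2^{-2}+2c^2(1-s^2)=8.$$

The first two give $3s^2-2s+1/4=0$, with roots $1/2$ and $1/6$. Both roots have the assumed clipping pattern, and they yield the solutions in Table 1.

Table 1: Two solutions for the same eight points. The last two columns are rounded.

| $s$ | $\tau^2$ | $\sigma_2^{-2}$ | $a$ | $V$ |
|---|---|---|---|---|
| $1/2$ | $2/11$ | $10/11$ | $(0.084,\,0)$ | $\operatorname{diag}(0.039,\,1.100)$ |
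| $1/6$ | $50/99$ | $58/99$ | $(1.219,\,0)$ | $\operatorname{diag}(2.941,\,1.707)$ |

The roots are simple. By the implicit function theorem, both persist when the first six points are replaced by $(\pm\eta,\pm1)$ and $(10,\pm\eta)$ with $\eta>0$ small. That sample is in general position.

**The GPD with covariates.** Juárez and Schucany (2004) discuss a log-linear model for the scale. Suppose that, given a random covariate $Z\in\mathbb R^p$, the excess is GPD with known shape $\xi<1/2$ and scale $\exp(\gamma^\top Z)$. If $Y$ is the excess divided by its scale, the score for $\gamma$ is

$$S=\varepsilon Z,\qquad \varepsilon=\frac{Y-1}{1-\xi Y}.$$

Here $\mathrm E\varepsilon^2=1/(1-2\xi)$, and $\Pr(\varepsilon>0)=(1-\xi)^{1/\xi}$, read as $e^{-1}$ when $\xi=0$. This probability is strictly decreasing in $\xi$ and equals $1/2$ only at $\xi=-1$. We consider the OBRE (1), with expectations taken over both the excess and the covariate.

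**Corollary.** *Let $p\ge2$, $c>\sqrt p$, $\xi<1/2$, and $\xi\ne-1$. For every $N$ there is a finite normal mixture for $Z$ under which this model has at least $N$ OBREs, with pairwise different asymptotic covariance matrices. There is also such a mixture under which (3) fails to converge from an open set of starting values.*

## 5 Concluding Remarks

With two or more parameters, the defining equations of the self-standardized OBRE need not determine an estimator, and their usual iteration need not converge. No fixed value of $c$ prevents this in all models. The same conclusions hold for the classical monotone M-estimators of location and scatter that satisfy (W). Minimizing (4) retains the sensitivity bound of the OBRE and avoids both difficulties.

Three limitations should be noted. Theorem 1(b) concerns an open set of starting values, which we have not shown to contain the mean and covariance. We have not decided whether the two-parameter GPD with $c=4$, the case simulated by Juárez and Schucany, is affected. Finally, our results on the OBRE concern the construction of the estimating function. Solving the resulting equation for the model parameters can fail for other reasons, such as an observation beyond the fitted end point.

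## Appendix I: Proof of Theorem 1

Compactify $\mathbb R^p$ by adding a point $\infty v$ for each direction $v$. Write $|v|_V=(v^\top V^{-1}v)^{1/2}$. By (W), the integrands $u_1$, $u_1(x-a)$, and $u_2(x-a)(x-a)^\top$ extend to jointly continuous functions of $(\theta,x)$. Their values at $\infty v$ are

$$0,\qquad K_1v/|v|_V,\qquad K_2vv^\top/|v|_V^2.$$

Hence $T_P(\theta)$ is jointly continuous in $\theta$ and in laws $P$ on the compactification with $P(\mathbb R^p)>0$. Having a given trap, and having a given trap without fixed points, are therefore weakly open conditions on $P$.

Finite normal mixtures are weakly dense among laws on the compactification, and multiplication by a nonzero scalar is continuous there. So it suffices to construct the traps for the law of $\varepsilon Z$, with $Z$ allowed to take infinite values. Changing the sign of $\varepsilon$ if necessary, assume

$$\delta=\Pr(\varepsilon>0)-\Pr(\varepsilon<0)>0.$$

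**Step 1: A plane of solutions.** For real $y$ put $\phi_1(y)=yu_1(|y|)$ and $\phi_2(y)=y^2u_2(|y|)$. Let $e_1,e_2$ be the first two coordinate vectors, and let $U$ be uniform on the unit sphere of $e_1^\perp$.

For small $\tau>0$, let $P_0$ have mass $m_0$ at the origin, masses $m_\pm$ at $\pm\infty e_1$, and mass $(p-1)/K_2$ distributed as $\infty U$, where

$$m_0=\frac{K_2-p}{K_2-\phi_2(\tau)},\quad m_++m_-=\frac{1-m_0\phi_2(\tau)}{K_2},\quad m_+-m_-=\frac{m_0\phi_1(\tau)}{K_1}.$$

The masses sum to one. As $\tau\to0$, we have $m_0\to1-p/K_2$ and $m_\pm\to1/(2K_2)$. Substitution shows that $(\tau e_1,I)$ is a fixed point of $T_{P_0}$.

The law $P_0$ is invariant under $D_t=\operatorname{diag}(e^{t_1},e^{t_2},\dots,e^{t_2})$, $t\in\mathbb R^2$. Introduce coordinates $(t,\zeta)$ on $\Theta$ by

$$a=D_t(\tau e_1+b),\qquad V=D_t(I+A)D_t,\qquad \zeta=(b,A),$$

where $A$ is symmetric and $A_{11}=\operatorname{tr}A=0$. By equivariance,

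$$T_{P_0}(t,\zeta)=(t+g(\zeta),\Phi(\zeta)).$$

The maps $g$ and $\Phi$ vanish at zero and are continuously differentiable near it. Put $L=\Phi'(0)$.

We compute the limit of $L$ as $\tau\to0$. In the location update the numerator vanishes at the fixed point. The atom at the origin contributes $-b$ to the limiting derivative, which cancels the derivative of $a$. The points $\infty U$ contribute nothing, by symmetry, and $m_+-m_-\to0$.

In the scatter update, the derivative of the contribution of the origin tends to zero. That of $\pm\infty e_1$ is zero because $A_{11}=0$. The remaining derivative is

$$(p-1)\,\mathrm E\{UU^\top(U^\top AU)\}=\frac{2}{p+1}A_\perp,$$

where $A_\perp$ is the block of $A$ on $e_1^\perp$, which has trace zero. Thus $L$ tends to the map $(b,A)\mapsto(0,2A_\perp/(p+1))$. In the Euclidean norm, $\|L\|\le3/4$ for small $\tau$.

For a point $z$ of the compactification, let $M_z$ be the law of $\varepsilon Oz$, where $O$ is an independent uniform orthogonal matrix fixing $e_1$. When $m_+-m_-<\delta(m_++m_-)$, the law $P_0$ is a mixture with positive coefficients of

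$$M_0,\quad M_{\infty e_1},\quad M_{-\infty e_1},\quad M_{\infty e_2}. \tag{5}$$

Fix $\tau\in(0,r_0)$ so small that this holds, $\|L\|\le3/4$, and

$$\phi_1'(\tau)>0,\qquad \lambda:=\frac{\phi_2'(\tau)}{\phi_1'(\tau)}>0,\qquad \phi_2''(\tau)-\lambda\phi_1''(\tau)>0. \tag{6}$$

This is possible because $\phi_1'(\tau)\to u_1(0)$, $\phi_2'(\tau)\sim2u_2(0)\tau$, $\phi_2''(\tau)\to2u_2(0)$, and $\phi_1''$ stays bounded.

**Step 2: The drift along the plane.** Call a signed measure $Q$ *allowed* if it has total mass zero and is a finite linear combination of laws $M_z$, with nonnegative coefficients except possibly on (5). For small $\mu>0$, the measure $P_0+\mu Q$ is then the law of some $\varepsilon Z$.

The map $T_{P_0+\mu Q}$ is a smooth function of three integrals. These are affine in $\mu$, with coefficients continuous in $(t,\zeta)$. Uniformly for bounded $t$ and $|\zeta|\le C\mu$, it therefore sends $(t,\zeta)$ to

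$$t^+=t+g'(0)\zeta+\mu d_1(t)+o(\mu),\qquad \zeta^+=L\zeta+\mu d_2(t)+o(\mu), \tag{7}$$

with $d_1,d_2$ continuous. Put $\Gamma=g'(0)(I-L)^{-1}$ and $\tilde t=t+\Gamma\zeta$. Since $g'(0)+\Gamma L=\Gamma$,

$$\tilde t^+=\tilde t+\mu f_Q(\tilde t)+o(\mu),\qquad f_Q=d_1+\Gamma d_2. \tag{8}$$

Let $\mathcal N\subset\mathbb R^2$ be compact with nonempty interior. Suppose that, within a neighborhood of itself, it is defined by finitely many inequalities $F_j\le0$ with $F_j$ continuously differentiable. We say that a continuous field $f$ *enters* $\mathcal N$ if $\nabla F_j\cdot f<0$ at every point of $\mathcal N$ where $F_j=0$.

**Lemma 1.** *If $f_Q$ enters $\mathcal N$, there is a $C$ such that*
$$R=\{\tilde t\in\mathcal N,\ |\zeta|\le C\mu\}$$
*is a trap for $P_0+\mu Q$ for all small $\mu>0$. If $f_Q$ has no zero in $\mathcal N$, then $R$ contains no fixed point for small $\mu$.*

*Proof.* Choose $C>4\max_{\mathcal N}|d_2|$. Then (7) gives $|\zeta^+|<C\mu$. By (8), $F_j$ strictly decreases in one step near $\mathcal N\cap\{F_j=0\}$, and it remains negative on the rest of $\mathcal N$. The last assertion also follows from (8). ∎

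To compute $f_Q$, write $y=D_t^{-1}x-\tau e_1=(y_1,y_\perp)$ and

$$Q_0=\int u_1(|y|)y_1\,\mathrm dQ,\quad Q_1=\int u_2(|y|)y_1^2\,\mathrm dQ,\quad Q_2=\int\frac{u_2(|y|)|y_\perp|^2}{p-1}\,\mathrm dQ.$$

The measure $Q$ is invariant under orthogonal maps fixing $e_1$. Hence $d_1=(Q_1/2,Q_2/2)$, and $d_2$ lies on the $b_1$-axis, with coordinate

$$\frac{Q_0}{m_0u_1(\tau)}-\frac{\tau Q_1}{2}.$$

That axis is invariant under $\Phi$. On it $g_2=0$ and

$$g_1=\tfrac12\log\left[1+m_0\{\phi_2(\tau+b_1)-\phi_2(\tau)\}\right],$$
$$\tau+b_1^+=e^{-g_1}\left[\tau+b_1-\frac{\phi_1(\tau+b_1)-\phi_1(\tau)}{u_1(\tau+b_1)}\right].$$

With all functions evaluated at $\tau$, we get $\partial g_1/\partial b_1=m_0\phi_2'/2$. Also, $I-L$ acts on the axis as multiplication by $\phi_1'/u_1+\tau m_0\phi_2'/2$. Substituting in (8) gives

$$f_Q(t)=\int G(D_t^{-1}x-\tau e_1)\,Q(\mathrm dx), \tag{9}$$

where

$$G(y)=\left(\frac\kappa2\{u_2(|y|)y_1^2+\lambda u_1(|y|)y_1\},\ \frac{u_2(|y|)|y_\perp|^2}{2(p-1)}\right),\qquad \kappa=\frac{\phi_1'}{\phi_1'+m_0\phi_1\phi_2'/2}>0.$$

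**Step 3: The available fields.** Let $\mathcal K$ be the closure of $\{f_Q:Q\text{ allowed}\}$ under locally uniform convergence. It is a convex cone. Put $q=e^{t_1-t_2}$, and define the positive constants

$$\alpha_0=\frac{\kappa\lambda K_1\delta}{2},\qquad \alpha_1=\frac{\kappa K_2}{2},\qquad \alpha_2=\frac{K_2}{2(p-1)}.$$

**Lemma 2.** *The cone $\mathcal K$ contains all constant fields and, for each real $k$, the field*
$$\Xi_k=(\alpha_1s^2+\alpha_0s,\ -\alpha_2s^2),\qquad s=k/\sqrt{k^2+q^2}.$$
*For some real constant $\omega$, it also contains*
$$(\pm q^{-1},0),\qquad q^2(-\alpha_1,\alpha_2),\qquad e^{-2t_1}(1,0),\qquad e^{-2t_2}(\omega,1).$$

*Proof.* The integral in (9) against $M_{\infty(ke_1+e_2)}$ is $\Xi_k+(0,\alpha_2)$. The integrals against the laws (5) are constant in $t$. For the last three of them, they equal $(\alpha_1+\alpha_0,0)$, $(\alpha_1-\alpha_0,0)$, and $(0,\alpha_2)$. The differences of these vectors span $\mathbb R^2$ and are allowed with either sign. So $\mathcal K$ contains all constants, and hence every $\Xi_k$.

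Letting $k\to0$ from either side in $\Xi_k/(\alpha_0|k|)$ gives $(\pm q^{-1},0)$. Letting $k\to\infty$ in

$$k^2\left\{\tfrac12(\Xi_k+\Xi_{-k})-(\alpha_1,-\alpha_2)\right\}$$

gives $q^2(-\alpha_1,\alpha_2)$.

For $i=1,2$, write

$$G(-\tau e_1+he_i)-G(-\tau e_1)=h^2\rho_i(h).$$

The first derivative of the left side vanishes at $h=0$. For $i=1$ this follows from the definition of $\lambda$, and for $i=2$ from symmetry. Since $G$ is bounded, each $\rho_i$ is bounded and extends continuously to zero. By (6), $\rho_1(0)$ is a positive multiple of $(1,0)$. The second coordinate of $\rho_2(0)$ is $u_2(\tau)/\{2(p-1)\}>0$.

The field of $h^{-2}(M_{he_i}-M_0)$ is

$$e^{-2t_i}\,\mathrm E\{\varepsilon^2\rho_i(h\varepsilon e^{-t_i})\}.$$

As $h\to0$ it converges locally uniformly to $e^{-2t_i}\rho_i(0)\mathrm E\varepsilon^2$, by dominated convergence. This gives the last two fields. ∎

Entering a set $\mathcal N$, and having no zero in it, are preserved by uniformly small changes of the field. It is therefore enough to find suitable fields in $\mathcal K$.

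**Step 4: Proof of (a).** Define

$$\chi(k)=(\alpha_1+\omega\alpha_2)\frac{k^2}{1+k^2}+\alpha_0\frac{k}{\sqrt{1+k^2}}.$$

This function is bounded and continuous, and vanishes at zero. It takes both signs because $\alpha_0>0$.

We construct a finite sum $h(q)=\sum_j\ell_j\chi(k_j/q)$ with $\ell_j>0$, and positive numbers $q_1,\dots,q_{2N}$, such that

$$(-1)^nh(q_n)>0,\qquad q_{n+1}<q_n/(2N).$$

Suppose the first $n$ signs have been arranged, starting from $h=0$. Choose $k^*$ so that $\chi(k^*)$ has the next required sign, and choose $\ell$ with $\ell|\chi(k^*)|>\sup|h|$. Add the term $\ell\chi(k^*q_{n+1}/q)$ to $h$. This gives the required sign at $q_{n+1}$. If $q_{n+1}$ is small enough, the earlier signs do not change.

For $\Lambda>0$, the field

$$f=\sum_j\ell_j\Xi_{k_j}+\Lambda(e^{-2t_2}-1)(\omega,1)$$

belongs to $\mathcal K$ and satisfies $f_1-\omega f_2=h(q)$. Consider the disjoint parallelograms

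$$\mathcal N_j=\{\log q_{2j}\le t_1-\omega t_2\le\log q_{2j-1},\ |t_2|\le\eta\},\qquad j=1,\dots,N.$$

For small $\eta$, the field points strictly inward on the sides where $t_1-\omega t_2$ is constant. With $\eta$ fixed and $\Lambda$ large, it does so on the sides $t_2=\pm\eta$ as well.

Approximate $f$ by some $f_Q$ and apply Lemma 1. We obtain disjoint traps $R_1,\dots,R_N$, each homeomorphic to a closed ball. By Brouwer's theorem, each contains a fixed point for every law for which it is a trap.

On these traps $V=D_t(I+O(\mu))D_t$. The values of $q$ on different traps differ by a factor greater than $N$ when $\eta$ and $\mu$ are small. This gives the assertion about eigenvalues.

**Step 5: Proof of (b).** Put $w=e^{-2t_2}$ and $\alpha=\alpha_1+\alpha_2$. For $\nu\ge0$ define $f$ by

$$f_2=\alpha_2(q^2-1),\qquad f_1-f_2=\frac{\alpha}{q^2}\left\{3(w-1)-(q-1)^3(q+3)+\nu q(q-1)\right\}. \tag{10}$$

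Since $(q-1)^3(q+3)=q^4-6q^2+8q-3$ and $w/q^2=e^{-2t_1}$,

$$f=q^2(-\alpha_1,\alpha_2)+3\alpha e^{-2t_1}(1,0)-\alpha(8+\nu)(q^{-1},0)+\text{constant}.$$

Thus $f\in\mathcal K$. Its only zero is $q=w=1$, that is, $t=0$.

The function

$$\mathcal L=\frac{\alpha_2}4(q^2-1)^2+\frac{3\alpha}2(w-1-\log w)$$

is positive except at $t=0$. Along solutions of $\dot t=f(t)$,

$$\dot{\mathcal L}=\alpha\alpha_2(q+1)(q-1)^2\{\nu q-(q-1)^2(q+3)\}.$$

When $\nu=0$ this derivative is nonpositive and vanishes only on the line $q=1$. By (10), the only trajectory contained in that line is the equilibrium. LaSalle's invariance principle shows that the origin is asymptotically stable.

An asymptotically stable equilibrium of a smooth field has a smooth positive definite Lyapunov function on its basin, with compact sublevel sets and strictly negative derivative away from the equilibrium (Khalil, 2002, Theorem 4.17). Hence, for $\nu=0$, the field enters a compact neighborhood $\mathcal N_0$ of the origin. It still does so for small $\nu>0$. Fix such a $\nu$.

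In the coordinates $(t_1-t_2,t_2)$, the Jacobian at the origin is

$$\begin{pmatrix}\alpha\nu&-6\alpha\\2\alpha_2&0\end{pmatrix}.$$

Its trace and determinant are positive, so both eigenvalues have positive real part. There is consequently a small ellipse about the origin, inside $\mathcal N_0$, across which $f$ points strictly outward.

Remove the interior of this ellipse from $\mathcal N_0$. The field enters the remaining compact set and has no zero there. Approximating $f$ by some $f_Q$ and applying Lemma 1 gives a trap $R$ without fixed points. For every law that has this trap and no fixed point in it, $\min_{\theta\in R}|T_P(\theta)-\theta|>0$ by compactness. This proves (b). ∎

## Appendix II: Proof of Theorem 2

Write (2) as $\mathrm E_P\Psi_\theta=0$, where $\Psi_\theta$ has $m=\dim\Theta$ components. The functions $\Psi_\theta$ are bounded and depend continuously on $\theta$ in the supremum norm. Their components are linearly independent. Indeed, suppose

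$$u_1(r)b^\top(x-a)+u_2(r)(x-a)^\top B(x-a)-\operatorname{tr}(BV)\equiv0$$

with $B$ symmetric. Setting $x=a$ removes the constant, and separating odd and even parts gives $b=0$ and $B=0$. Thus $\mathrm E_P\Psi_\theta\Psi_\theta^\top$ is nonsingular for $P\in\mathcal P$.

The set $\mathcal M=\{(P,\theta)\in\mathcal P\times\Theta:\mathrm E_P\Psi_\theta=0\}$ is path connected. A path of affine maps carries any solution $\theta$ to any other value $\theta'$ and moves the density continuously in $L^1$. The laws having $\theta'$ as a solution form a convex set.

Suppose a continuous selection $\sigma$ exists. Its graph is a nonempty closed subset of $\mathcal M$. We show that the graph is also open. It then equals $\mathcal M$, so every law in $\mathcal P$ has exactly one solution, contrary to Theorem 1(a).

Let $(P_n,\theta_n)\to(P_\infty,\theta)$ in $\mathcal M$, with $\theta=\sigma(P_\infty)$. For $v$ in a small closed ball about zero in $\mathbb R^m$, define $P_n^v\in\mathcal P$ by

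$$\mathrm dP_n^v\propto(1+v^\top\Psi_\theta)\,\mathrm dP_n.$$

A parameter $\vartheta$ solves (2) for $P_n^v$ exactly when

$$\mathrm E_{P_n}\Psi_\vartheta+(\mathrm E_{P_n}\Psi_\vartheta\Psi_\theta^\top)\,v=0. \tag{11}$$

There is a neighborhood $\mathcal O$ of $\theta$ on which the matrix in (11) is nonsingular for all large $n$, including $n=\infty$. For each such $n$, a given $\vartheta\in\mathcal O$ solves (11) for at most one $v$.

Put $s_n(v)=\sigma(P_n^v)$, and shrink the ball so that $s_\infty$ takes values in $\mathcal O$. Then $s_\infty$ is continuous and injective, so it has Brouwer degree $\pm1$ at $s_\infty(0)=\theta$. Continuity of $\sigma$ and compactness of the ball give $s_n\to s_\infty$ uniformly.

Hence, for large $n$, there is a $v_n$ with $s_n(v_n)=\theta_n$. But $\theta_n\in\mathcal O$ also solves (11) with $v=0$. Therefore $v_n=0$ and $\theta_n=\sigma(P_n)$. The graph is open. ∎

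## Appendix III: Remaining Proofs

**Proof of Theorem 3.** Put $W=\min(1,c/r)$. At any solution, the second equation of (2) gives $\mathrm E\min(r^2,c^2)=p$. Hence $\Pr(W\ne1)\le p/c^2$. We also have

$$a=\mathrm EWX/\mathrm EW,\qquad V=\mathrm EW^2(X-a)(X-a)^\top.$$

Uniform integrability now shows that all solutions tend to $(0,I)$ as $c\to\infty$, uniformly over $\mathcal F$.

Let $\mathcal B$ be the closed Euclidean ball of radius $1/8$ about $(0,I)$, and let $c\ge1$. On $\mathcal B$, we have $W=1$ whenever $|X|\le c/2$. Moreover, $W$ is Lipschitz in $(a,V)$ with a constant independent of $X$ and $c$, since the gradient of $\log r$ is bounded where $r\ge1$.

Compare $T_P$ with $T_\infty(a,V)=(0,I+aa^\top)$. For large $c$, the supremum norm and the Lipschitz constant of $T_P-T_\infty$ on $\mathcal B$ are at most a constant times

$$\mathrm E\left[(1+|X|^2)\mathbf 1\{|X|>c/2\}\right].$$

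This tends to zero uniformly over $\mathcal F$. The map $T_\infty$ fixes $(0,I)$ and has Lipschitz constant at most $1/4$ on $\mathcal B$. For large $c$, therefore, $T_P$ is a contraction of $\mathcal B$ into itself, and $\mathcal B$ contains every solution. ∎

**Proof of Theorem 4.** The function $H$ is finite and convex, being an expectation of maxima of affine functions. We use the following characterization (Moré and Sorensen, 1983). A point $z$ with $|z|\le c$ maximizes $z^\top y-z^\top Bz/2$ over that ball if and only if, for some $\ell\ge0$,

$$(B+\ell I)z=y,\qquad B+\ell I\succeq0,\qquad \ell(c-|z|)=0.$$

The maximizer is unique if $B+\ell I$ is nonsingular.

Singularity forces $y$ to be orthogonal to the lowest eigenspace of $B$. By the hyperplane assumption, $\psi_{a,B}$ is therefore almost surely unique. It is then almost surely continuous in $(a,B)$ at each given point. Differentiation under the expectation shows that $H$ has the continuous gradient

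$$\left(-\mathrm E\psi_{a,B},\ \tfrac12\{I-\mathrm E\psi_{a,B}\psi_{a,B}^\top\}\right). \tag{12}$$

Next,

$$H(a,B)\ge\max_{|z|\le c}\left\{-a^\top z-\tfrac12z^\top Bz+\tfrac12\operatorname{tr}B\right\}-c\,\mathrm E|X|.$$

Since $c^2>p$, some law with support equal to the ball has mean zero and covariance $I$. The polynomial in braces has mean zero under that law, so its maximum is positive unless $(a,B)=0$. This maximum is continuous and positively homogeneous in $(a,B)$. Hence $H$ tends to infinity with $|(a,B)|$, which proves (a).

At a minimizer, (12) vanishes, so $\psi_{a,B}\in\mathcal C_c$. For any $\psi\in\mathcal C_c$,

$$\mathrm E\psi^\top X=\mathrm E\left\{\psi^\top(X-a)-\tfrac12\psi^\top B\psi\right\}+\tfrac12\operatorname{tr}B\le H(a,B),$$

with equality exactly when $\psi=\psi_{a,B}$ almost surely. Thus every minimizer gives the unique maximizer $\psi^*$ of $\mathrm E\psi^\top X$ over $\mathcal C_c$. A minimizing sequence is bounded and all its limit points are minimizers. Its convergence in $L^2$ follows by bounded convergence.

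Suppose $v^\top D(\psi^*)=0$ for a unit vector $v$. Then $(I-2vv^\top)\psi^*$ is also a maximizer. Uniqueness gives $v^\top\psi^*=0$, contradicting $\mathrm E\psi^*\psi^{*\top}=I$. This proves (b).

Finally, $\sum_j\mathrm{eff}_j^{1/2}$ is the sum of the singular values of $\mathrm E\psi X^\top$. It equals the maximum of $\mathrm E(O\psi)^\top X$ over orthogonal $O$. Since $\mathcal C_c$ is invariant under these transformations, (c) follows. ∎

**Proof of the Corollary.** Apply Theorem 1 with the $\varepsilon$ of Section 4. Only the assertion about covariance matrices remains.

Let $\psi_j$ be the function (1) for $(a_j,V_j)$, and put $D_j=D(\psi_j)$ and $Y_j=V_j^{-1/2}(S-a_j)$. The matrix $D_j$ is nonsingular, because $D_jV_j^{-1/2}=\mathrm E\,h_c(Y_j)Y_j^\top$ is positive definite.

The point $h_c(y)$ uniquely maximizes $z^\top y-|z|^2/2$ over $|z|\le c$. Therefore $\psi_j$ uniquely maximizes $\mathrm E\psi^\top V_j^{-1/2}S$ over $\mathcal C_c$. This criterion depends on $\psi$ only through $D(\psi)$.

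If $D_i^\top D_i=D_j^\top D_j$, then $D_j=OD_i$ for an orthogonal $O$, and so $\psi_j=O\psi_i$ almost surely. The score has a positive density, so this identity between continuous functions holds everywhere. Comparing their zeros, and their derivatives at the common zero, gives $a_i=a_j$ and $V_i=V_j$. Hence $i=j$. ∎

## References

[1] Bickel, P.J., Robust regression based on infinitesimal neighbourhoods, *Annals of Statistics*, **12**, 1349-1368, (1984).

[2] Dümbgen, L., Nordhausen, K., and Schuhmacher, H., New algorithms for M-estimation of multivariate scatter and location, *Journal of Multivariate Analysis*, **144**, 200-217, (2016).

[3] Dupuis, D.J., Exceedances over high thresholds: A guide to threshold selection, *Extremes*, **1**(3), 251-261, (1998).

[4] Hampel, F.R., Ronchetti, E.M., Rousseeuw, P.J., and Stahel, W.A., *Robust Statistics: The Approach Based on Influence Functions*, New York: Wiley, (1986).

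[5] Huber, P.J., Robust estimation of a location parameter, *Annals of Mathematical Statistics*, **35**, 73-101, (1964).

[6] Huber, P.J., *Robust Statistics*, New York: Wiley, (1981).

[7] Juárez, S.F., and Schucany, W.R., Robust and efficient estimation for the generalized Pareto distribution, *Extremes*, **7**, 237-251, (2004).

[8] Kent, J.T., and Tyler, D.E., Redescending M-estimates of multivariate location and scatter, *Annals of Statistics*, **19**, 2102-2119, (1991).

[9] Khalil, H.K., *Nonlinear Systems*, third edition, Upper Saddle River: Prentice Hall, (2002).

[10] Krasker, W.S., and Welsch, R.E., Efficient bounded-influence regression estimation, *Journal of the American Statistical Association*, **77**, 595-604, (1982).

[11] Maronna, R.A., Robust M-estimators of multivariate location and scatter, *Annals of Statistics*, **4**, 51-67, (1976).

[12] Moré, J.J., and Sorensen, D.C., Computing a trust region step, *SIAM Journal on Scientific and Statistical Computing*, **4**, 553-572, (1983).

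[13] Rieder, H., *Robust Asymptotic Statistics*, New York: Springer, (1994).

[14] Ruckdeschel, P., and Horbenko, N., Optimally robust estimators in generalized Pareto models, *Statistics*, **47**, 762-791, (2013).

[15] Tyler, D.E., Some results on the existence, uniqueness, and computation of the M-estimates of multivariate location and scatter, *SIAM Journal on Scientific and Statistical Computing*, **9**, 354-362, (1988).
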